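# A Short Proof for AKORN by Reduction to Piecewise Linear Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

AKORN (Madhow, Baby & Wang, 2025) places the knots of a linear spline by running an online forecaster over the data in both directions. Its main guarantee is a mean squared error of $\tilde O(n^{-4/5}C^{2/5})$, where $C$ is the unknown first-order total variation of the signal. We give a short, self-contained proof for the same algorithm, with the same threshold, learning rate and clipping level. A change of measure reduces the problem to exactly piecewise linear signals. One supermartingale then controls an entire pass, and an explicit interpolant joins the two passes. The argument yields an oracle inequality that is stronger than the original theorem. It also supplies a bound on false restarts that the original proof needs but does not establish.

## 1. Introduction

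A regression spline needs enough knots to follow the signal, and each knot costs variance. Suppose that we observe

$$y_t=f(t/n)+\epsilon_t,\qquad t=1,\dots,n, \tag{1}$$

with independent $\mathcal N(0,\sigma^2)$ errors. AKORN, introduced by Madhow, Baby & Wang (2025), henceforth MBW, puts down a knot whenever an online forecaster strays too far from a straight line. Their Theorem 6.2 states that the resulting spline has the optimal rate, up to logarithms, without knowledge of $C=TV_1[f]$.

Their proof tracks total variation through every stage: the experts, their aggregate, the random blocks between restarts, and several intermediate fits. Is this necessary? We show that it suffices to study the algorithm on piecewise linear signals. This gives:

1. The rate of MBW, and their bound on the number of knots, with explicit logarithmic factors.
2. An oracle inequality. In particular, the error is $\tilde O(N/n)$ on signals with $N$ linear pieces, which explains the near-parametric rate that MBW observe experimentally.

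### 1.1. Key Techniques and Other Contributions

1. **Change the signal.** Exponential tail bounds for a piecewise linear signal transfer to nearby signals by Cauchy–Schwarz. Total variation then appears only in the last paragraph of the main proof. We need no bias estimates for the experts and no variation estimates on random blocks.
2. **Treat a whole pass at once.** Markov's inequality, applied to the product of the forecaster's normalizing constants, replaces exp-concavity, two applications of Freedman's inequality and the accompanying union bound over intervals (MBW, Appendix D).
3. **Write down the spline.** We interpolate the backward fit at forward knots and the forward fit at the other knots. This replaces an induction with many cases (MBW, Lemma C.7 and Corollary C.8) and does not use crossover points.

Our longest argument, Lemma B.2, has no counterpart in MBW. To count restarts, their Equation (8) bounds the forecaster's error on a block by a quantity that vanishes when the signal is linear there. Their analysis of the forecaster leaves an additional polylogarithmic term (their Equation (15)), and that term exceeds the restart threshold. Restarts caused by noise alone are therefore unaccounted for. Lemma B.2 controls them at the published threshold.

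## 2. Related Work

Optimal rates over total variation classes are attained by wavelets (Donoho & Johnstone, 1998), locally adaptive splines (Mammen & van de Geer, 1997) and trend filtering (Tibshirani, 2014). AKORN builds on the online approach of Baby et al. (2021) and the restart rule of Baby et al. (2023). We know of no analysis of AKORN other than that of MBW. We keep two of their ideas: combining two discontinuous fits into one spline, and controlling data-dependent knots by a union bound over intervals.

Deriving rates from an oracle inequality for piecewise polynomials is a familiar route (Donoho, 1997). The closest work here is Chatterjee & Goswami (2023), who follow it for online aggregation, without restarts or a spline fit.

Our tools are also standard. The weight inequality in Lemma B.1 is due to Hazan & Seshadhri (2007), and its exponential-moment argument is common in aggregation (Zhang, 2006; Juditsky et al., 2008). The change of measure is the one used for lower bounds by Brown & Low (1996). Recursive residuals come from Brown et al. (1975), and the approximation step is in the style of Birman & Solomjak (1967). Taking nodal values from local fits is a finite element technique (see Veeser, 2016). Counting false alarms separately is usual in change detection (e.g., Gafni et al., 2026).

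## 3. Problem Setup

We identify the design point $t/n$ with $t\in[n]=\{1,\dots,n\}$, and functions with their vectors of values. Write $\theta_t=f(t/n)$ and

$$C=TV_1[f]=n\sum_{t=2}^{n-1}|\theta_{t+1}-2\theta_t+\theta_{t-1}|.$$

**Definition 3.1.** A vector $u\in\mathbb R^n$ *has $N$ pieces* if $[n]$ can be partitioned into $N$ intervals on each of which $u$ is affine. Jumps between pieces are allowed.

### 3.1. Additional assumptions

As in MBW, $\sigma>0$ is known and $\|\theta\|_\infty\le A$ for an unknown constant $A$. We take $n\ge3$ and $\delta\in(0,1)$.

### 3.2. Additional Notation

Let $L=\log(2n/\delta)$. Constants $c,c'>0$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $\sigma$ and $A$. The law $\mathcal N(u,\sigma^2I_n)$ of $y$ is denoted $\mathbb P_u$.

The norm $\|\cdot\|$ is Euclidean. For an interval $I$ of integers, $\|\cdot\|_I$ is the norm restricted to $I$, and $P_I$ is the projection onto affine functions on $I$. The space $S(K)$ of linear splines with knots in $K$ is spanned by $1$, $t$ and $(t-k)_+$ for $k\in K$.

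Finally, $\lambda_{j,t}$ is the least squares line through the points $(s,y_s)$, $j\le s<t$. It is $0$ if there are no points, and the constant $y_j$ if there is one.

## 4. ADDLE and AKORN

### 4.1. ADDLE

The parameters chosen by MBW are

$$\tilde\sigma=\max\{\sigma\sqrt{2\log(4n/\delta)},1\},\quad B=\|y\|_\infty+\tilde\sigma,\quad \eta=\frac1{8(1+\sigma\sqrt L)^2},\quad \tau=5\sigma^2\log\frac{2n^2}\delta .$$

Note that $1/L\lesssim\eta\le 1/(8\sigma^2L)$.

At time $t$, expert $j\le t$ has *age* $t-j$. It computes $z_t^j=\lambda_{j,t}(t)$ and clips this to $[-B,B]$, obtaining $\bar z_t^j$. With time counted from its own start, an instance of the forecaster ADDLE predicts $\hat y_t=\sum_{j\le t}v_t^j\bar z_t^j$. Its weights are the probability vectors defined by

$$v_t^t=\frac1t,\qquad v_{t+1}^j=\frac t{t+1}\cdot\frac{v_t^je^{-\eta\ell_t^j}}{Z_t},\qquad Z_t=\sum_{j\le t}v_t^je^{-\eta\ell_t^j}, \tag{2}$$

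where $\ell_t^j=(\bar z_t^j-y_t)^2$.

### 4.2. AKORN

The forward pass starts ADDLE at time $1$. If the current instance started at $b$, then before reading $y_t$ the pass uses that instance's predictions to compute

$$T_{b,t}=\sum_{s=b+1}^t\big(\lambda_{b,t}(s)-\hat y_s\big)^2 .$$

If $T_{b,t}>\tau$, it adds $t-1$ to $K_f$ and starts a new instance at $t$. This is the statistic in Equation (7) of MBW. Their pseudocode also includes a term $s=b$, which Remark B.3 covers.

The indices read by one instance form a *block*. The backward pass is the mirror image and produces $K_b$. Thus forward knots are right ends of forward blocks, and backward knots are left ends of backward blocks. Adding the collision knots of MBW's Remark 4.2 gives

$$K_0=K_f\cup K_b\cup\{k-1:k\in K_f\cap K_b\}.$$

AKORN returns the projection $\hat f=P_{S(K)}y$, where $K=K_0\cup\tilde K$. The set $\tilde K$ records where two piecewise linear fits, with breaks at $K_f$ and at $K_b$, cross. Their difference has at most $|K_f|+|K_b|+1$ pieces. There is at most one crossing inside each piece and one between adjacent pieces, so

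$$K_0\subseteq K,\qquad |K|\le4(|K_f|+|K_b|)+1. \tag{3}$$

We use nothing else about $\tilde K$.

## 5. Theoretical Results

**Theorem 5.1** (Oracle inequality). *Fix $u$ with $N$ pieces and $\|u\|_\infty\le A$, and let $D=\|\theta-u\|^2+N+L$. Under model (1), with probability at least $1-\delta$,*

$$\|\hat f-\theta\|^2\lesssim L^2D\qquad\text{and}\qquad|K|\lesssim D .$$

**Theorem 5.2** (Theorem 6.2 of MBW). *Under model (1), with probability at least $1-\delta$,*

$$\frac1n\|\hat f-\theta\|^2\lesssim L^2n^{-4/5}C^{2/5}+\frac{L^3}n\qquad\text{and}\qquad|K|\lesssim n^{1/5}C^{2/5}+L .$$

The error is $\tilde O(n^{-4/5}C^{2/5})$ whenever $n^{1/5}C^{2/5}\ge1$. For smaller $C$, a term of order $1/n$ is unavoidable: $S(K)$ contains all lines, so $\|\hat f-\theta\|\ge\|P_{[n]}\epsilon\|$. MBW leave this term implicit in their theorem and write $\max\{n^{1/5}C^{2/5},1\}$ in their Lemma C.1.

## 6. Proof Sketch

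Suppose first that the signal is $u$. Each block reaches the end of the piece in which it starts with probability at least $1/10$ (Lemma B.2), so a pass has $O(N)$ blocks. The forecaster pays $O(L^2)$ per block and per piece (Lemma B.1). The restart rule keeps it close to a line on each block, so each pass yields an accurate piecewise linear fit (Lemma A.1).

These bounds have exponential tails. They therefore survive the change from $u$ to $\theta$, with $N$ replaced by $D$. The two fits give an accurate spline in $S(K)$ (Lemma A.2), and projecting the noise onto $S(K)$ costs $O(L)$ per knot. The appendices contain the complete proofs.

## 7. Conclusion and Future Work

The rate of AKORN follows from its behaviour on piecewise linear signals. We have not optimized the dependence on $\sigma$ and $A$, and we do not treat the modified algorithm that MBW propose for uneven designs. For higher-order splines the change of measure still applies, but Lemmas A.2 and B.2 would need replacements.

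## References

- Baby, D., Zhao, X., and Wang, Y.-X. An optimal reduction of TV-denoising to adaptive online learning. *AISTATS*, 2021.
- Baby, D., Garg, S., Yen, T., Balakrishnan, S., Lipton, Z. C., and Wang, Y.-X. Online label shift: Optimal dynamic regret meets practical algorithms. *NeurIPS*, 2023. arXiv:2305.19570.
- Birman, M. S. and Solomjak, M. Z. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*, 73, 1967.
- Brown, L. D. and Low, M. G. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 24, 1996.
- Brown, R. L., Durbin, J., and Evans, J. M. Techniques for testing the constancy of regression relationships over time. *J. Roy. Statist. Soc. B*, 37, 1975.
- Chatterjee, S. and Goswami, S. Spatially adaptive online prediction of piecewise regular functions. *ALT*, 2023. arXiv:2203.16587.
- Donoho, D. L. CART and best-ortho-basis: A connection. *Ann. Statist.*, 25, 1997.
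- Donoho, D. L. and Johnstone, I. M. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 26, 1998.
- Gafni, T., Iyengar, G., and Zeevi, A. The cost of learning under multiple change points. arXiv:2602.11406, 2026.
- Hazan, E. and Seshadhri, C. Adaptive algorithms for online decision problems. *ECCC*, TR07-088, 2007.
- Juditsky, A., Rigollet, P., and Tsybakov, A. B. Learning by mirror averaging. *Ann. Statist.*, 36, 2008.
- Madhow, S., Baby, D., and Wang, Y.-X. AKORN: Adaptive Knots generated Online for RegressioN splines. *ICML*, PMLR 267:42394–42420, 2025.
- Mammen, E. and van de Geer, S. Locally adaptive regression splines. *Ann. Statist.*, 25, 1997.
- Tibshirani, R. J. Adaptive piecewise polynomial estimation via trend filtering. *Ann. Statist.*, 42, 2014.
- Veeser, A. Approximating gradients with continuous piecewise polynomial functions. *Found. Comput. Math.*, 16, 2016. arXiv:1402.3945.
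- Zhang, T. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.*, 34, 2006.

## A. Proofs for AKORN

Fix $u$ with $N$ pieces and $\|u\|_\infty\le A$, and let

$$\mathcal V=\big\{\|y\|_\infty\le A+\sigma\sqrt{2\log(6n/\delta)}\big\}.$$

### A.1. Properties of Knot Selection

Let $R$ be the number of forward blocks. Let $g$ be the vector equal to $\lambda_{b,b'}$ on each forward block $[b,b']$. Let $\hat y_t$ be the prediction of the instance that reads $y_t$, which is $0$ at the start of a block.

The level $B$ depends on future data. To remove this dependence, define the pass *frozen at $i$*: condition on a value of $y_i$ allowed by $\mathcal V$, and use $B=|y_i|+\tilde\sigma$. Then $\tilde\sigma\le B\lesssim\sqrt L$, and the weights, predictions and restart decision at time $t$ are functions of $y_1,\dots,y_{t-1}$. The frozen and true passes agree on

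$$\mathcal V_i=\mathcal V\cap\{|y_i|=\|y\|_\infty\}.$$

When freezing, we make $\{i\}$ a separate piece of $u$, so there are at most $N+2$ pieces.

**Lemma A.1.** *For every $\nu\ge0$,*

$$\mathbb P_u\Big(\mathcal V\cap\big\{R>c(N+\nu)\ \text{ or }\ \|g-u\|^2>cL^2(N+\nu)\big\}\Big)\le2ne^{-\nu}.$$

*Proof.* Since $\mathcal V=\bigcup_i\mathcal V_i$, it suffices to prove the bound $2e^{-\nu}$ for the pass frozen at $i$, with $\mathcal V_i$ in place of $\mathcal V$.

Call a block *long* if it reaches the end of the piece in which it starts. At most $N+2$ blocks are long. For $n\ge n_0$, Lemma B.2 says that each block is long with probability at least $1/10$, given the past at its start. (A block starting at $i$ is always long.) Let $J_l$ indicate that the $l$th block is long or does not exist. Successive conditioning gives $\mathbb E e^{-(J_1+\dots+J_m)}\le e^{-m/20}$, so

$$\mathbb P(R\ge m)\le e^{N+2-m/20}.$$

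Hence $R\lesssim N+\nu$ except with probability $e^{-\nu}$. For $n<n_0$ this holds because $R\le n_0$.

On each block $[b,b']$ we have $T_{b,b'}\le\tau$, and $|g_b|\le4\|y\|_\infty$ by Lemma C.1(a). Thus $\|g-\hat y\|^2\lesssim RL$ on $\mathcal V_i$. Lemma B.1 and the triangle inequality finish the proof. ∎

### A.2. Spline Existence

**Lemma A.2.** *If $g$ is affine on each forward block and $h$ is affine on each backward block, then some $\psi\in S(K_0)$ satisfies*

$$\|\psi-\theta\|^2\lesssim\|g-\theta\|^2+\|h-\theta\|^2+|K_0|+1 .$$

*Proof.* Call the points of $K_0\cup\{1,n\}$ nodes. Set $\psi=h$ at nodes in $K_f$ and $\psi=g$ at the other nodes, and interpolate linearly. The nodes contribute at most $\|g-\theta\|^2+\|h-\theta\|^2$ to the error. Consider consecutive nodes $a<a'$ with $w\ge1$ points strictly between them.

If $w=1$, the absolute error at the middle point is at most $2A$ plus the average of the absolute errors at $a$ and $a'$.

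If $w\ge2$, then $g$ and $h$ agree on $(a,a')$ with lines $\bar g$ and $\bar h$. For $g$, the agreement extends to $a'$, and to $a$ unless $a\in K_f$. For $h$, it extends to $a$, and to $a'$ unless $a'\in K_b$. Moreover $a'\notin K_f\cap K_b$, because $a'-1$ is not a node. So at each of the two nodes, $\psi$ equals $\bar g$ or $\bar h$. By Lemma C.1(b),

$$\|\psi-g\|_{(a,a')}^2\le w\max_{t\in\{a,a'\}}\big(\bar h(t)-\bar g(t)\big)^2\le10\,\|h-g\|_{(a,a')}^2 .$$

Sum over consecutive nodes. ∎

### A.3. Proof of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* Let $h$ be the backward analogue of $g$. Let $\mathcal E$ be the set of data vectors in the event of Lemma A.1 for either pass, with

$$\nu=\|\theta-u\|^2/\sigma^2+\log(36n/\delta^2).$$

The likelihood ratio $d\mathbb P_\theta/d\mathbb P_u$ has second moment $e^{\|\theta-u\|^2/\sigma^2}$ under $\mathbb P_u$. By Cauchy–Schwarz,

$$\mathbb P_\theta(\mathcal E)\le\big(4ne^{-\nu}e^{\|\theta-u\|^2/\sigma^2}\big)^{1/2}=\delta/3 .$$

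Gaussian tails give $\mathbb P_\theta(\mathcal V^c)\le\delta/3$. Since $\mathbb P(\chi_2^2>2x)=e^{-x}$, with probability at least $1-\delta/3$ every interval $I$ satisfies

$$\|P_I\epsilon\|^2\le2\sigma^2\log(3n^2/\delta). \tag{4}$$

Work on $\mathcal V\setminus\mathcal E$ and assume (4). Since $N+\nu\lesssim D$, (3) gives $|K|\lesssim D$. Both $g$ and $h$ are within squared distance $O(L^2D)$ of $u$, and hence of $\theta$. By Lemma A.2, so is some $\psi\in S(K)$.

The space $S(K)$ lies in the space of vectors that are affine on each of at most $|K|+1$ intervals partitioning $[n]$. So (4) gives $\|P_{S(K)}\epsilon\|^2\lesssim LD$, and

$$\|\hat f-\theta\|^2=\|P_{S(K)}\theta-\theta\|^2+\|P_{S(K)}\epsilon\|^2\le\|\psi-\theta\|^2+\|P_{S(K)}\epsilon\|^2\lesssim L^2D .\qquad∎$$

*Proof of Theorem 5.2.* If $C=0$, take $u=\theta$ in Theorem 5.1. Otherwise let $m=\lceil n^{1/5}C^{2/5}\rceil$ and

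$$F(t)=\frac tn+\frac nC\sum_{1<s<t}|\theta_{s+1}-2\theta_s+\theta_{s-1}|\in(0,2].$$

The level sets of $\lceil mF\rceil$ form at most $2m$ intervals. On each, let $u$ be the chord of $\theta$, so that $\|u\|_\infty\le A$. Each interval has diameter at most $n/m$, and the increments of $\theta$ within it differ by at most $C/(nm)$. Hence $\|\theta-u\|_\infty\le C/m^2$ and $\|\theta-u\|^2\le nC^2/m^4\le m$. Apply Theorem 5.1 with $D\le3m+L$. ∎

## B. Proofs for ADDLE

In this appendix $y=u+\epsilon$, and $d_t^j=\bar z_t^j-u_t$. Subtracting $\epsilon_t^2$ from every loss leaves the weights unchanged, so from now on

$$\ell_t^j=(\bar z_t^j-y_t)^2-\epsilon_t^2=(d_t^j)^2-2d_t^j\epsilon_t .$$

Unrolling (2) gives

$$v_t^j=\frac{W_jM_t^j}{tW_t},\qquad\text{where}\quad W_t=\prod_{s<t}Z_s,\quad M_t^j=e^{-\eta\Lambda_t^j},\quad\Lambda_t^j=\sum_{s=j}^{t-1}\ell_s^j . \tag{5}$$

Suppose that $u$ is affine on $I=[j,t)$. By Lemma C.1(d), which defines $\kappa_w\le4/(w+1)$, the value of $\Lambda_t^j$ without clipping is

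$$\sum_{s\in I}\kappa_{s-j}(y_s-z_s^j)^2-\|P_I\epsilon\|^2 . \tag{6}$$

### B.1. Prediction Error

**Lemma B.1.** *For the pass frozen at $i$ and every $\nu\ge0$, the conditional probability that $\mathcal V_i$ holds and $\|\hat y-u\|^2>cL^2(N+R+\nu)$ is at most $e^{-\nu}$.*

*Proof.* Let $v_t$ and $Z_t$ belong to the instance that reads $y_t$. We have $2\eta\sigma^2\le1/4$ and $\eta(d_t^j)^2\le\eta(B+A)^2\lesssim1$. So for $t\ne i$,

$$\mathbb E[Z_t\mid\text{past}]=\sum_jv_t^je^{-\eta(1-2\eta\sigma^2)(d_t^j)^2}\le1-c'\eta\sum_jv_t^j(d_t^j)^2\le e^{-c'\eta(\hat y_t-u_t)^2}.$$

Thus $\prod_{t\ne i}Z_te^{c'\eta(\hat y_t-u_t)^2}$ has mean at most $1$. Except with probability $e^{-\nu}$,

$$c'\eta\sum_{t\ne i}(\hat y_t-u_t)^2\le\nu-\sum_{t\ne i}\log Z_t . \tag{7}$$

Blocks and pieces cut $[n]\setminus\{i\}$ into at most $N+R+2$ intervals. Let $[j,t)$ be one of them. On $\mathcal V_i$ all responses lie in $[-B,B]$, so clipping only lowers losses, and $|y_s-z_s^j|\le5B$ by Lemma C.1(a). Then (6) gives $\Lambda_t^j\le cB^2\log n$. Since $v_t^j\le1$ in (5),

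$$-\sum_{s=j}^{t-1}\log Z_s\le\log(n+1)+\eta\Lambda_t^j\le cL .$$

Insert this in (7), and use $1/\eta\lesssim L$ and $(\hat y_i-u_i)^2\lesssim L$. ∎

### B.2. False Restarts

**Lemma B.2.** *There is $n_0=n_0(\sigma,A)$ with the following property. Let $n\ge n_0$ and $m\le n$, let $u$ be affine and bounded by $A$ on $[m]$, and let $B\ge\tilde\sigma$ be deterministic. With probability at least $1/10$, an instance started at time $1$ has $T_{1,t}\le\tau$ for all $t\le m$.*

*Proof.* Run the instance to time $m$, ignoring the test. Write $\mathbb E_{\mathcal G}X=\mathbb E[X\mathbf 1_{\mathcal G}]$. We will find an event $\mathcal G$ of probability $1-o(1)$ such that

$$\mathbb E_{\mathcal G}\|\hat y-u\|_{[m]}^2\le(8+o(1))\,\sigma^2\log n . \tag{8}$$

All estimates are as $n\to\infty$, uniformly in $m,u,B,\delta$.

This suffices because $\tau>10\sigma^2\log n$. Indeed, by Markov's inequality, $\|\hat y-u\|_{[m]}\le3\sigma\sqrt{\log n}$ with probability at least $1/9-o(1)$. For $t\ge3$, Lemma C.1(b) and summation by parts give

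$$\|\lambda_{1,t}-u\|_{[t]}^2\le6\|P_{[1,t)}\epsilon\|^2\lesssim\frac1t\max_{s<t}(\epsilon_1+\dots+\epsilon_s)^2 .$$

By the law of the iterated logarithm, the maximum of this over $t\le n$ is $O_P(\log\log n)$. For $t\le2$ the left side is $O_P(1)$. So with probability at least $1/9-o(1)$, all $t\le m$ satisfy

$$\sqrt{T_{1,t}}\le3\sigma\sqrt{\log n}+(\log n)^{1/4}<\sqrt\tau .$$

*Step 1: cumulative losses are nearly deterministic.* By Lemma C.1(d), the terms of (6) with age $w\ge2$ equal $\sigma^2\alpha_w\xi_w^2$, where the $\xi_w$ are independent standard normals and $\alpha_w=4/w+O(w^{-2})$. Their sum has mean $4\sigma^2\log(t-j+1)+O(1)$, and for $|\mu|\le1/20$,

$$\log\mathbb E\, e^{\mu\sum_w\alpha_w(\xi_w^2-1)}\le2\mu^2\sum_w\alpha_w^2=O(1).$$

The other terms of (6) are squares of $O(1)$ Gaussians with bounded mean and variance. Clipping at ages below $30$ changes $\Lambda_t^j$ by at most a sum of the same kind, since each loss changes by at most $2y_s^2+2(z_s^j)^2$. At ages $w\ge30$ we have $\alpha_w\le1/6$, while $B-A\ge\sigma\sqrt{\log n}$ for large $n$. Each such prediction is therefore clipped with probability at most $2n^{-3}$.

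Consequently there are variables $\zeta_t^j\ge0$ with $\mathbb Ee^{\zeta_t^j/c}\le2$ and, by a union bound, an event $\mathcal G$ of probability $1-o(1)$ on which no prediction of age at least $30$ is clipped and

$$|\Lambda_t^j-4\sigma^2\log(t-j+1)|\le\zeta_t^j\le3c\log n\qquad\text{for all }j\le t\le m .$$

Let $\rho_t=t^{-4\eta\sigma^2}\in[1/2,1]$. Since $\eta\lesssim1/\log n$, there is a constant $\gamma\in(0,1/2]$ such that on $\mathcal G$,

$$\gamma\le M_t^j\le1/\gamma,\qquad|M_t^j-\rho_t|\lesssim\frac1{\log n}\Big(\zeta_t^j+\log\frac t{t-j+1}\Big). \tag{9}$$

*Step 2: so are the weights.* Let $p_t^j=W_j/(W_1+\dots+W_t)$ and $r_t=\sum_jp_t^jM_t^j$. By (5), $v_t^j=p_t^jM_t^j/r_t$, and taking $j=t$ gives $p_t^t=r_t/t$. Hence, with $e_t$ the $t$th unit vector,

$$p_1=e_1,\qquad p_t=(1-r_t/t)\,p_{t-1}+(r_t/t)\,e_t .$$

Define deterministic probability vectors $\pi_t$ by the same recursion with $\rho_t$ in place of $r_t$.

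On $\mathcal G$ we have $r_t,\rho_t\in[\gamma,1/\gamma]$. The formula $p_t^j=\frac{r_j}j\prod_{s=j+1}^t(1-r_s/s)$ and its analogue for $\pi_t$ give the first bound below. Splitting the sum at $j=t/2$ gives the second:

$$p_t^j,\ v_t^j,\ \pi_t^j\lesssim q_t^j:=j^{\gamma-1}t^{-\gamma},\qquad\sum_{j\le t}q_t^j(t-j+1)^{-3/4}\lesssim t^{-3/4}. \tag{10}$$

Put $\Delta_t=\sum_jp_t^j|M_t^j-\rho_t|$, so that $|r_t-\rho_t|\le\Delta_t$. By (9), (10) and the bound $1+\log x\lesssim x^{3/4}$ for $x\ge1$, we have $\mathbb E_{\mathcal G}\Delta_t\lesssim1/\log n$. On $\mathcal G$,

$$\|v_t-p_t\|_1\le\frac{2\Delta_t}\gamma,\qquad\|p_t-\pi_t\|_1\le\Big(1-\frac1{2t}\Big)\|p_{t-1}-\pi_{t-1}\|_1+\frac{2\Delta_t}t .$$

By induction, $\mathbb E_{\mathcal G}\|p_t-\pi_t\|_1\le4\max_s\mathbb E_{\mathcal G}\Delta_s$. Therefore $\mathbb E_{\mathcal G}\|v_t-\pi_t\|_1\lesssim1/\log n$.

Let $U_t=\sum_jq_t^j|d_t^j|^{3/2}$. Since $|d_t^j|\le|z_t^j-u_t|$, we have $\mathbb E|d_t^j|^6\lesssim(t-j+1)^{-3}$. Minkowski's inequality and (10) give $\mathbb EU_t^4\lesssim t^{-3}$. Applying Hölder's inequality first to the sum and then to the expectation,

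$$\mathbb E_{\mathcal G}\Big(\sum_j(v_t^j-\pi_t^j)d_t^j\Big)^2\lesssim\mathbb E_{\mathcal G}\big[\|v_t-\pi_t\|_1^{2/3}U_t^{4/3}\big]\lesssim\frac1{t(\log n)^{2/3}} . \tag{11}$$

*Step 3: the constant $8$.* Let $X_t=\sum_{j\le t-2}\pi_t^j(z_t^j-u_t)$. The weights $\pi_t^j$ are nonincreasing in $j$, because

$$\frac{\pi_t^j}{\pi_t^{j-1}}=\frac{\rho_j}{\rho_{j-1}}\cdot\frac{j-1}{j-\rho_j}\le1 .$$

By Lemma C.1(c), $\operatorname{Cov}(z_t^j,z_t^{j'})=\sigma^2\alpha_{t-\min(j,j')}$, which is positive and nondecreasing in each index. By Chebyshev's sum inequality in each index, passing to uniform weights can only increase the variance. Since $(2w-3)\alpha_w=8-\frac6{w(w-1)}$, for $t\ge3$ we get

$$\mathbb EX_t^2\le\frac{\sigma^2}{(t-2)^2}\sum_{w=2}^{t-1}(2w-3)\alpha_w\le\frac{8\sigma^2}{t-2}.$$

On $\mathcal G$, the difference $\sum_j\pi_t^jd_t^j-X_t$ involves only the $30$ youngest experts, each of weight $O(1/t)$. Its second moment on $\mathcal G$ is thus $O(t^{-2})$. Combining these bounds with (11) and summing over $t$,

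$$\big(\mathbb E_{\mathcal G}\|\hat y-u\|_{[m]}^2\big)^{1/2}\le\sqrt{8\sigma^2(1+\log n)}+O\big((\log n)^{1/6}\big).$$

This is (8). ∎

*Remark B.3.* The theorems also hold if $T_{b,t}$ includes the term $s=b$. Only the count of blocks needs checking. If that term uses the new instance's prediction, the proof above already includes it.

Suppose that it uses the old instance's last prediction. The proof of Lemma B.2 still applies when that prediction is within $(\log n)^{1/4}$ of $u_b$. By Jensen's inequality and (10),

$$\sum_t\mathbb E_{\mathcal G}|\hat y_t-u_t|^6\lesssim\sum_t\mathbb EU_t^4=O(1).$$

So, given the past, with probability $1-o(1)$ a block either is long or passes such a prediction to its successor. For large $n$, each pair of consecutive blocks then contains a long one with conditional probability at least $1/20$. The count in Lemma A.1 applies to pairs.

## C. Least Squares Computations

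For $w\ge2$, let

$$\alpha_w=\frac{4w+2}{w(w-1)},\qquad\kappa_w=\frac{\alpha_w}{1+\alpha_w},$$

and set $\kappa_0=\kappa_1=1$. Then $\alpha_w$ is decreasing, $w\alpha_w\le10$ and $\kappa_w\le4/(w+1)$.

**Lemma C.1.** *Let $I=[j,t)$ and $w=t-j$.*

*(a) $|\lambda_{j,t}|\le4\|y\|_\infty$ on $[j-1,t]$.*

*(b) If $w\ge2$, every line $\lambda$ satisfies $\max\{\lambda(j-1)^2,\lambda(t)^2\}\le\alpha_w\|\lambda\|_I^2$.*

*(c) If $j\le j'\le t-2$, then $\operatorname{Cov}(z_t^j,z_t^{j'})=\sigma^2\alpha_w$.*

*(d) The functionals $y\mapsto(y_s-z_s^j)/\sqrt{1+\alpha_{s-j}}$, for $j+2\le s<t$, are orthonormal and vanish on lines. Consequently,*

$$\sum_{s\in I}(y_s-z_s^j)^2=\|y-P_Iy\|_I^2+\sum_{s\in I}\kappa_{s-j}(y_s-z_s^j)^2 .$$

*Proof.* The cases $w\le1$ are immediate. For $w\ge2$,

$$z_t^j=\sum_{l=1}^w\phi_w(l)\,y_{t-l},\qquad\phi_w(l)=\frac{4w+2-6l}{w(w-1)},$$

because $\phi_w$ is the unique affine function with $\sum_l\phi_w(l)=1$ and $\sum_ll\phi_w(l)=0$. Since $|\phi_w(l)|\le4/w$ for $1\le l\le w$, (a) holds at $t$. It holds at $j-1$ by reflection, and hence in between.

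For $2\le w'\le w$, the kernel $\phi_{w'}$ reproduces lines, so

$$\sum_{l=1}^{w'}\phi_{w'}(l)\phi_w(l)=\phi_w(0)=\alpha_w .$$

This proves (c). The case $w'=w$, with Cauchy–Schwarz and reflection, proves (b).

The same case shows that the functionals in (d) have unit norm. They vanish on lines. They are orthogonal because the coefficients of a later one are affine on the support of an earlier one. There are $w-2$ of them, so their squares sum to $\|y-P_Iy\|_I^2$, which is the stated identity. ∎
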